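\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\TN}{\mathrm{TN}}
\newcommand{\rr}{\mathbf r}
\newcommand{\nn}{\mathbf n}
\newcommand{\kb}{\overline{\Bbbk}}
\DeclareMathOperator{\rank}{rank}

\title{Minimality of Tensor Network Ranks Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jovcheva, Seynnaeve, and Vannieuwenhoven characterised the minimal bond
dimensions of tree tensor networks by local inequalities. We prove limits on
any extension of their result to other graphs. Over every infinite field,
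deciding minimality is \#P-hard under Turing reductions for star graphs with
one added vertex, with dimensions written in binary. It is also \#P-hard for
planar graphs of unbounded degree with physical dimensions at most $2$ and bond
dimensions at most $60$. Among connected graphs, with dimensions equal to one
allowed, trees are the only ones on which minimality is described by polynomial
inequalities, the only ones on which it is always generic, and the only ones on
which it is the same over $\mathbb Q$ and $\mathbb C$. Finally, if dimensions
may be prescribed or tied to one another, the existence of a minimal choice is
decidable for trees but undecidable for graphs whose cycles are disjoint
triangles.
\end{abstract}

\maketitle

\section{Introduction}
A tensor network model is specified, before any data are seen, by a graph and a
list of dimensions. Its bond dimensions are \emph{minimal} if some tensor in
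the model needs all of them. Otherwise every tensor in the model can be stored
more cheaply on the same graph. For trees, Jovcheva, Seynnaeve, and
Vannieuwenhoven \cite{JSV} showed that minimality can be read off vertex by
vertex: no bond dimension may exceed the product of the other dimensions at one
of its endpoints. This test takes polynomial time and is the same over all
infinite fields. When it succeeds, almost every tensor in the model needs all
the bonds.

Many networks used in practice have cycles, so one is led to ask: \emph{can the
local inequalities be supplemented to give a usable criterion on other graphs?}
We show that there are strong obstructions, already for graphs very close to
trees.

\begin{example}\label{ex:matrix}
Give the triangle physical dimensions $(1,z,z)$ and bond dimensions
$(r_{12},r_{13},r_{23})=(x,x,y)$. It represents the $z\times z$ matrices of
rank at most $xy$. Lowering one bond replaces $xy$ by $(x-1)y$ or $x(y-1)$.
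Hence the tuple is minimal if and only if $(x-1)y<z$ and $x(y-1)<z$.
\end{example}

Here two further inequalities settle the matter. In the next example, no finite
list of polynomial inequalities does.

\begin{example}\label{ex:parity}
For $t\ge2$, give the triangle physical dimensions $(t,\,t(t+2),\,t+2)$ and
bond dimensions $(t+2,\,3,\,t)$. All local inequalities hold. By Proposition
\ref{prop:parity}, however, the tuple is minimal exactly when $t$ is odd.
\end{example}

\subsection{Related work}
Carlini and Kleppe \cite{CK} determined the possible multilinear ranks of a
tensor, which is the minimality problem for star graphs. Its solution for all
trees \cite{JSV} is our starting point. Ye and Lim \cite{YL} developed tensor
network ranks for arbitrary graphs. Landsberg, Qi, and Ye \cite{LQY} showed
that a network with a cycle need not define a closed set. Bernardi, De Lazzari,
and Gesmundo \cite{BDG} bounded the dimension of its closure and showed how to
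reduce bonds that violate the local inequalities.

Two papers are closest to our methods. Bernardi and Gesmundo \cite{BG}
described the closures of triangular networks with one physical dimension equal
to two, using matrix pencils. Minimality also depends on the tensors that are
added in taking the closure, and Propositions \ref{prop:dense} and
\ref{prop:field} concern these. Gesmundo, Lysikov, and Steffan \cite{GLS}
computed, for a wide range of dimensions, the largest rank of a contraction of
two tensors along one edge. Such a largest rank is called a quantum max-flow
\cite{CFS}. Over $\mathbb C$, the rank computations in Lemma \ref{lem:rank},
Proposition \ref{prop:parity}, and \eqref{eq:adder} are instances of their
results. We include proofs that work over all infinite fields.

The hardness results of Hillar and Lim \cite{HL} take a tensor as input. Our
input contains no tensor, only a graph and its dimensions. The idea of
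excluding a tractable system of inequalities by a \#P-hardness proof is taken
from Gopalan, Nisan, and Roughgarden \cite{GNR}. The sum in our criterion is
the overlap of two product measures, and computing such overlaps in general is
\#P-hard \cite{BGM}. The measures that arise here have a special form, so we
give a separate reduction.

\subsection{Tensor networks}
Let $\Bbbk$ be an infinite field with algebraic closure $\kb$, and let
$G=(V,E)$ be a finite connected simple graph. Fix positive integers
$\nn=(n_i)_{i\in V}$, the physical dimensions, and $\rr=(r_e)_{e\in E}$, the
bond dimensions. As in \cite{JSV}, the value one is allowed. A vertex with
$n_i=1$ is \emph{hidden}. Place a local tensor
$T_i\in\Bbbk^{n_i}\otimes\bigotimes_{e\ni i}\Bbbk^{r_e}$ at each vertex and sum
over the index of each edge. The resulting tensors form the set
\[
\TN(G,\rr)\subseteq\bigotimes_{i\in V}\Bbbk^{n_i}.
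\]
A tensor is \emph{concise} if its mode-$i$ flattening has rank $n_i$ for every
$i$.

Every nonempty Zariski open subset of an affine space over $\kb$ has a point
over $\Bbbk$. Thus the largest rank of a matrix that depends polynomially on
the local tensors is attained generically, and can be computed over $\kb$.

\subsection{Contributions}
If $r_e\ge2$, write $\rr-e$ for the tuple in which $r_e$ is lowered by one.
Padding with zeros shows that $\TN(G,\rr)$ grows with $\rr$, so the following
definition agrees with that of \cite{JSV}.

\begin{definition}[Minimal bond dimensions]
The tuple $\rr$ is \emph{minimal} if
\[
\TN^\circ(G,\rr)=\TN(G,\rr)\setminus\bigcup_{e:\,r_e\ge2}\TN(G,\rr-e)
\]
is nonempty. It is \emph{admissible} if
$r_e\le n_i\prod_{f\ni i,\,f\ne e}r_f$ whenever $i\in e$.
\end{definition}

\begin{theorem}[Trees {\cite[Section 3]{JSV}}]\label{thm:JSV}
If $G$ is a tree, then $\rr$ is minimal if and only if it is admissible. In
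that case $\TN^\circ(G,\rr)$ is Zariski open and dense in $\TN(G,\rr)$.
\end{theorem}

We address three questions about the scope of this theorem.
\begin{enumerate}[label=Q\arabic*]
\item \textbf{Structure:} On which graphs is minimality described by polynomial
inequalities, generic, or independent of the field?
\item \textbf{Complexity:} Does some efficiently checkable criterion, of any
form, decide minimality on graphs close to trees?
\item \textbf{Design:} Can one decide whether a family of networks with shared
dimension parameters has a minimal member?
\end{enumerate}

Theorem \ref{thm:trees} shows that each property in Q1, required for all
dimensions, characterises trees. Our main result concerns Q2. For a family of
dimensions on a star graph with one added vertex, Theorem \ref{thm:criterion}
gives the exact replacement for the inequality of Carlini and Kleppe. It has
exponentially many terms, and Theorem \ref{thm:hard} shows that deciding it is
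\#P-hard for binary input. Theorem \ref{thm:bounded} transfers the hardness to
bounded dimensions on larger planar graphs. Theorem \ref{thm:tied} answers Q3
positively for trees and negatively in general.

\subsection{Outline}
Section \ref{sec:triangle} recalls two facts about matrix pencils and applies
them to the triangle. Section \ref{sec:main} proves the criterion and its
hardness. Section \ref{sec:practical} treats small and tied dimensions.

\section{Kronecker's pencils and the triangle}\label{sec:triangle}
A \emph{pencil} is a pair $P=(P^0,P^1)$ of matrices of equal size. Its
\emph{slices} are the matrices $P(x,y)=xP^0+yP^1$ with
$(x,y)\in\kb^2\setminus\{0\}$. We write $T\preceq P$ if $T=APB$ for constant
matrices $A,B$. If these can be taken invertible, the pencils are
\emph{equivalent}. The Kronecker block of size $p\times(p+1)$ is
\[
L_p=\bigl([\,I_p\ \ 0\,],\ [\,0\ \ I_p\,]\bigr).
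\]
The first lemma is classical; see \cite[Section 2.3]{BG}.

\begin{lemma}[Generic pencils]\label{lem:generic}
Let $p,K\ge1$. Over $\kb$, a generic pencil of size $K(2p+1)\times K(2p+3)$ is
equivalent to $P=(L_p\oplus L_{p+1})^{\oplus K}$.
\end{lemma}

\begin{proof}
It suffices that the differential $(A,B)\mapsto AP+PB$ of the orbit map be
surjective. Working block by block, we must write every $a\times(b+1)$ pencil
as $AL_b+L_aB$, where $a,b\in\{p,p+1\}$. The pencils $L_aB$ are exactly the
pairs $(U,U')$ with $U_{i+1,j}=U'_{i,j}$ for $i<a$. So we must be able to
prescribe all the differences
\[
A_{i+1,j}-A_{i,j-1}\qquad(1\le i<a,\ 1\le j\le b+1),
\]
where $A$ is bordered by zero columns with indices $0$ and $b+1$. A diagonal of
the bordered array has at most $a\le b+1$ entries, so it meets at most one zero
column. We can therefore solve along each diagonal.
\end{proof}

For two pencils put $P*X=P^0\otimes X^0+P^1\otimes X^1$. In each argument, the
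rank of $P*X$ is invariant under equivalence and additive under direct sums.

\begin{lemma}[Contraction of two blocks]\label{lem:rank}
We have $\rank(L_p*L_q^\top)=pq+\min\{p,q\}$. In particular, $L_p*L_p^\top$ is
invertible.
\end{lemma}

\begin{proof}
This map sends a $(p+1)\times q$ matrix $Y$ to the $p\times(q+1)$ matrix with
entries $Y_{i,j}+Y_{i+1,j-1}$, where $Y$ is bordered by two zero columns. Its
kernel consists of the arrays that alternate in sign along antidiagonals.
Exactly $\max\{q-p,0\}$ antidiagonals avoid both zero columns, so this is the
dimension of the kernel.
\end{proof}

For the triangle we write $\TN(a,b,c)$, where
$(a,b,c)=(r_{12},r_{13},r_{23})$.

\begin{proposition}[Parity]\label{prop:parity}
Let $t\ge2$ and $\nn=(t,\,t(t+2),\,t+2)$. Then $(t+2,3,t)$ is minimal if and
only if $t$ is odd.
\end{proposition}

\begin{proof}
Put $N=t(t+2)$. Flattened with mode $2$ as the column index, the elements of
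$\TN(t+2,b,t)$ are the $N\times N$ matrices
$(\sum_{w=0}^{b-1}P^w\otimes X^w)C$. Here $P^w$ has size $t\times(t+2)$, $X^w$
has size $(t+2)\times t$, and $C$ is arbitrary.

If $t=2p$, take $P=L_p\oplus L_p$ and $X=P^\top$. Then $P*X$ is invertible, so
$b=2$ already gives every tensor.

If $t=2p+1$, the two lemmas show that the largest rank of $P*X$ is
\[
\sum_{i,j\in\{p,p+1\}}\bigl(ij+\min\{i,j\}\bigr)=t^2+4p+1=N-1.
\]
A matrix of rank $N-1$ has a nonzero cofactor, and adding the matrix unit in
that position makes it invertible. A matrix unit is a Kronecker product, so
$\TN(t+2,3,t)$ contains an invertible matrix. This matrix cannot be represented
with $b=2$. It cannot be represented with smaller $a$ or $c$ either, since the
rank is then at most $ac<N$.
\end{proof}

If $n_1=2$, a tensor is an $n_2\times n_3$ pencil $T$. It lies in $\TN(a,b,c)$
if and only if $T\preceq P^{\oplus c}$ for some $a\times b$ pencil $P$. We use
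the relations
\begin{equation}\label{eq:restrict}
L_p\preceq L_{p+1},\qquad L_p^\top\preceq L_{p+1},\qquad
L_{2c}\preceq L_2^{\oplus c}.
\end{equation}
For the first, take a submatrix. For the second, delete the two outer columns
and reverse the order of the rows and of the columns. For the third, replace
the last column of each block and the first column of the next by their sum.

\begin{proposition}[Failure of genericity]\label{prop:dense}
Let $c\ge3$ and $\nn=(2,2c,2c)$. Then $\TN^\circ(2,3,c+1)$ is nonempty but not
Zariski dense in $\TN(2,3,c+1)$.
\end{proposition}

\begin{proof}
A generic pencil is equivalent to $(I,M)$, where $M=(T^0)^{-1}T^1$ and the
matrix with block rows $R=[\,I_c\ \ 0\,]$ and $RM$ is invertible. Conjugation
by this matrix brings $M$ to the form
$\left(\begin{smallmatrix}0&I\\M_1&M_2\end{smallmatrix}\right)$. The pencil
then equals $(L_2\otimes I_c)B$, where $B$ has block rows $[\,I\ \ 0\,]$,
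$[\,0\ \ I\,]$, $[\,M_1\ \ M_2\,]$. Hence $\TN(2,3,c)$ contains a nonempty open
subset of the ambient space; compare \cite[Theorem 3.1]{BG}. It follows that
$\TN^\circ(2,3,c+1)$ is not dense in $\TN(2,3,c+1)$.

Now let $T=L_1\oplus L_{2c-2}^\top$, which lies in $\TN(2,3,c+1)$ by
\eqref{eq:restrict}. All its slices have rank $2c-1>c+1$. Every pencil of size
$1\times3$ or $2\times2$ has a slice of rank at most one. Thus $T$ lies in
neither $\TN(1,3,c+1)$ nor $\TN(2,2,c+1)$.

Suppose that $T=AP^{\oplus c}B$ with $P$ of size $2\times3$. Every slice of $P$
must have rank two. The signed maximal minors of $P(x,y)$ are therefore
quadratic forms without a common zero, and they form a vector generating its
polynomial kernel. In particular, $P^{\oplus c}(x,y)$ annihilates no nonzero
vector of linear forms. On the other hand, the square matrix $A$ is invertible,
because the columns of $T^0$ and $T^1$ span $\Bbbk^{2c}$. The vector
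$v=(y,-x,0,\dots,0)^\top$ is annihilated by $T(x,y)$, so $Bv$ is annihilated by
$P^{\oplus c}(x,y)$. The first column of $B$ is nonzero because that of $T$ is,
so $Bv\ne0$. This contradiction shows that $T\in\TN^\circ(2,3,c+1)$.
\end{proof}

\begin{proposition}[Dependence on the field]\label{prop:field}
Let $\nn=(2,3,3)$. Then $(2,3,2)$ is minimal if and only if there is an
irreducible cubic polynomial over $\Bbbk$.
\end{proposition}

\begin{proof}
Let $M$ be the companion matrix of an irreducible cubic, and let $T=(I,M)$.
Then $T\preceq L_3\preceq L_2^{\oplus2}$. As $T$ has a slice of rank three, it
lies in neither $\TN(1,3,2)$ nor $\TN(2,3,1)$. For a $2\times2$ pencil $P$,
every $3\times3$ minor of $P^{\oplus2}(x,y)$ is a multiple of $\det P(x,y)$.
Since $\det T(x,y)$ is irreducible, the Cauchy--Binet formula gives
$T\notin\TN(2,2,2)$.

Suppose instead that every cubic has a root. We show that every $3\times3$
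pencil $T$ satisfies $T\preceq P^{\oplus2}$ for some $2\times2$ pencil $P$. If
$T^0$ and $T^1$ are both singular, take $P(x,y)=\operatorname{diag}(x,y)$.
Otherwise, after changes of basis in the three modes, $T=(I,M)$ with $M$
singular. If $M=0$, take $P=(I_2,0)$. If $M$ is similar to $M'\oplus(\lambda)$
with $M'$ not scalar, take $P=(I_2,M')$. Indeed, some vectors $v,M'v$ are
independent, so the $1\times1$ pencil $(1,\lambda)$ has the form $u^\top Pv$.
In the remaining case, $M$ is a nilpotent Jordan block, and
\[
xI+yM=[\,A_1\ \ A_2\,]
\begin{pmatrix}xI_2&yI_2\\0&xI_2\end{pmatrix}
\begin{pmatrix}A_1^\top\\B_2\end{pmatrix}
\]
with $A_1=[\,e_1\ \ e_2\,]$, $A_2=[\,0\ \ e_3\,]$, and
$B_2=[\,e_2\ \ e_3\,]^\top$.
\end{proof}

These examples give a converse to Theorem \ref{thm:JSV}.

\begin{theorem}[Characterisation of trees]\label{thm:trees}
For a connected graph $G$, with $\nn$ and $\rr$ ranging over all tuples of
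positive integers, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $G$ is a tree.
\item Minimality of $\rr$ is equivalent to a fixed finite Boolean combination
of real polynomial inequalities in $(\nn,\rr)$.
\item Whenever $\TN^\circ(G,\rr)$ is nonempty, it is Zariski dense in
$\TN(G,\rr)$.
\item The minimal tuples over $\mathbb Q$ and over $\mathbb C$ are the same.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:JSV} shows that (i) implies the other statements. Suppose that
$G$ has a cycle. Choose three vertices on it and make all other vertices
hidden. Give the edges on the three arcs the bond dimensions $a$, $b$, and $c$,
respectively, and give all remaining edges dimension one. An arc acts as a
single edge whose dimension is the least one along the arc. Hence $\TN$ and
$\TN^\circ$ are those of the triangle. Propositions \ref{prop:dense} and
\ref{prop:field} now refute (iii) and (iv). Proposition \ref{prop:parity}
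refutes (ii), since a polynomial in $t$ has constant sign for large $t$.
\end{proof}

\section{The main result on star graphs with an apex}\label{sec:main}
A parity condition is still easy to check. We now show that a single added
vertex can make minimality intractable.

Take the star graph with centre $0$ and leaves $1,\dots,m+1$. Let $G_m$ be
obtained by adding one vertex, the \emph{apex}, adjacent to $0,1,\dots,m$. This
graph is planar and has treewidth two. Given positive integers
$p_1,\dots,p_m,K,J,Z,\rho$, assign dimensions as follows.
\begin{itemize}
\item The centre is hidden.
\item Leaf $j\le m$ has physical dimension $n_j=K(2p_j+1)$. Its bond to the
centre has dimension $r_j=K(2p_j+3)$, and its bond to the apex has dimension
$2$.
\item The apex has physical dimension $Z$, and its bond to the centre has
dimension $J$.
\item Leaf $m+1$ has physical dimension $\rho$ and bond dimension $\rho$.
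\end{itemize}
The local tensor at leaf $j\le m$ is an $n_j\times r_j$ pencil $P_j$. The one
at the apex is a family of $Z\times J$ matrices $X^w$, indexed by
$w\in\{0,1\}^m$. Flattened with mode $m+1$ as the column index, the elements of
$\TN(G_m,\rr)$ are the matrices
\begin{equation}\label{eq:Phi}
T=\Phi C,\qquad
\Phi=\sum_{w\in\{0,1\}^m}P_1^{w_1}\otimes\dots\otimes P_m^{w_m}\otimes X^w,
\end{equation}
where $C$ is an arbitrary matrix with $\rho$ columns. The number of parameters
in $\Phi$ is
\[
\Pi=2^mJZ+2K^2\sum_{j=1}^m(2p_j+1)(2p_j+3).
\]
For $\alpha\in\{0,1\}^m$, put $|\alpha|=\sum_j\alpha_j$,
$t_\alpha=\prod_j(p_j+\alpha_j)$, and $s_\alpha=\prod_j(p_j+\alpha_j+1)$.
Define
\begin{equation}\label{eq:Q}
Q=K^m\sum_{\alpha\in\{0,1\}^m}\min\{t_\alpha Z,\ s_\alpha J\}.
\end{equation}
We work under three hypotheses.
\begin{enumerate}[label=(H\arabic*)]
\item For every $\alpha$, the integer $t_\alpha$ divides $J$ and $s_\alpha$
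divides $Z$.
\item We have $t_\alpha Z\le s_\alpha J$ if $|\alpha|\le1$, and
$t_\alpha Z\ge s_\alpha J$ if $|\alpha|\ge m-1$.
\item We have $\rho>\Pi$.
\end{enumerate}

\begin{lemma}[Largest rank]\label{lem:Q}
Under \textup{(H1)}, the largest rank of $\Phi$ is $Q$.
\end{lemma}

\begin{proof}
Work over $\kb$. By Lemma \ref{lem:generic}, we may take
$P_j=(L_{p_j}\oplus L_{p_j+1})^{\oplus K}$. Then $\Phi$ is the direct sum of
$K^m$ copies of each of the blocks
\[
\Phi_\alpha=\sum_w L_{p_1+\alpha_1}^{w_1}\otimes\dots\otimes
L_{p_m+\alpha_m}^{w_m}\otimes X^w .
\]
The block $\Phi_\alpha$ has size $t_\alpha Z\times s_\alpha J$, so
$\rank\Phi\le Q$.

Full rank of $\Phi_\alpha$ is an open condition on $X$. It therefore suffices
to achieve it for each $\alpha$ separately. Consider the
$s_\alpha\times t_\alpha$ matrices
\[
X_\alpha^w=\bigotimes_{j=1}^m\bigl(L_{p_j+\alpha_j}^{w_j}\bigr)^\top .
\]
Substituting them for $X^w$ in $\Phi_\alpha$ gives, up to reordering,
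$\bigotimes_j(L_{p_j+\alpha_j}*L_{p_j+\alpha_j}^\top)$. This is invertible by
Lemma \ref{lem:rank}. If $t_\alpha Z\le s_\alpha J$, let $X$ be the direct sum
of $Z/s_\alpha$ copies of $X_\alpha$, padded with zero columns. Otherwise take
$J/t_\alpha$ copies, padded with zero rows. The rank of $\Phi_\alpha$ is then
$t_\alpha Z$ or $s_\alpha J$, respectively.
\end{proof}

When $\Phi$ is generic, all its blocks have full rank. Under (H2), the blocks
with $|\alpha|\le1$ are then surjective, and those with $|\alpha|\ge m-1$ are
injective.

\begin{lemma}[Strict decrease]\label{lem:strict}
Assume \textup{(H1)} and \textup{(H2)}. If one of $r_1,\dots,r_m,J$ is lowered
by one, then every resulting matrix $\Phi'$ has rank at most $Q-1$.
\end{lemma}

\begin{proof}
The matrix $\Phi'$ is the restriction of some $\Phi$ to a fixed subspace $S$,
obtained by replacing one factor of
$\kb^{r_1}\otimes\dots\otimes\kb^{r_m}\otimes\kb^J$ by a hyperplane. The rank
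of $\Phi|_S$ is largest for generic $\Phi$. So we may assume that $\Phi$ has
rank $Q$ and decomposes as in the previous proof.

Choose a nonzero product functional $h=h_1\otimes\dots\otimes h_m\otimes h_0$
on the domain as follows. On the lowered factor, take the equation of the
hyperplane. On each other factor $\kb^{r_j}$, take a functional supported on
the columns of one summand $L_{p_j+1}$. If $J$ is not lowered, $h_0$ is
arbitrary.

Clearly $h$ vanishes on $S$. It is supported on blocks with $|\alpha|\ge m-1$.
These are injective, and $\ker\Phi$ is the direct sum of the kernels of the
blocks, so $h$ also vanishes on $\ker\Phi$. Hence $S+\ker\Phi$ is a proper
subspace, and $\Phi(S)$ is strictly smaller than the image of $\Phi$.
\end{proof}

We can now state the replacement for the inequality of Carlini and Kleppe.

\begin{theorem}[Minimality with an apex]\label{thm:criterion}
Assume \textup{(H1)--(H3)}. The above bond dimensions on $G_m$ are minimal if
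and only if $\rho\le Q$. In that case, generic local tensors give a concise
element of $\TN^\circ(G_m,\rr)$.
\end{theorem}

\begin{proof}
Let $f$ be the edge at leaf $m+1$.

\textbf{Necessity.} If $\rho>Q$, every $T=\Phi C$ has rank less than $\rho$.
Then $T=\Phi CE$ for a projection $E$ of rank less than $\rho$. Factoring $E$
through $\Bbbk^{\rho-1}$ gives $T\in\TN(G_m,\rr-f)$.

\textbf{Sufficiency.} Let $\rho\le Q$ and work over $\kb$. We claim that no
$\TN(G_m,\rr-e)$ is dense in $\TN(G_m,\rr)$. There are three kinds of edge.

If $e=f$, all elements of $\TN(G_m,\rr-e)$ have rank less than $\rho$, whereas
some $\Phi C$ has rank $\rho$.

Let $e$ be another edge at the centre. By Lemma \ref{lem:strict},
$\TN(G_m,\rr-e)$ is swept out by linear spaces $\{\Phi'C\}$ of dimension at
most $\rho(Q-1)$, which depend on at most $\Pi$ parameters. By (H3), its
closure has dimension at most
\[
\Pi+\rho(Q-1)<\rho Q.
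\]
By Lemma \ref{lem:Q}, $\TN(G_m,\rr)$ contains a linear space of dimension
$\rho Q$.

Finally, let $e$ join leaf $j$ to the apex. After $e$ is lowered, the local
tensor at $j$ is a single matrix, of rank at most $n_j<r_j$. Hence
$\TN(G_m,\rr-e)\subseteq\TN(G_m,\rr-\{0,j\})$, and the previous case applies.

This proves the claim. Thus the local tensors whose contraction avoids the
closures of all the $\TN(G_m,\rr-e)$ form a nonempty open set.

Conciseness in each mode is also an open condition, and it is satisfiable in
mode $m+1$ because $\rho\le Q$. Fix $j\le m$ and a generic $\Phi$. For each
$i\le m$ with $i\ne j$, choose a nonzero vector in the target of a summand
$L_{p_i}$, and let $u$ be the tensor product of these vectors. The blocks with
$|\alpha|\le1$ are surjective, so the image of $\Phi$ contains
$\kb^{n_j}\otimes u\otimes\kb^Z$. The $\rho$ columns of $T$ are arbitrary
vectors in this image, and $\rho>\Pi\ge\max\{n_j,Z\}$. So $T$ can be concise in
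mode $j$, and it can be concise at the apex. The intersection of all these open
sets has a point over $\Bbbk$.
\end{proof}

\begin{remark}
The size of the matrix $\Phi$ alone gives the necessary condition
\[
\rho\le K^m\min\Bigl\{\sum_\alpha t_\alpha Z,\ \sum_\alpha s_\alpha J\Bigr\}.
\]
Both sums factor as products and are easy to evaluate. The true threshold
\eqref{eq:Q} has the sum and the minimum in the opposite order. This is the
source of the hardness.
\end{remark}

\begin{theorem}[Hardness]\label{thm:hard}
Over every infinite field, deciding minimality on the graphs $G_m$, with $\nn$
and $\rr$ written in binary, is \#P-hard under polynomial-time Turing
reductions.
\end{theorem}

\begin{proof}
Counting the perfect matchings of a graph is \#P-hard \cite{Val}. Take a simple
graph with vertices $0,\dots,2k-1$, none isolated, and with $m$ edges. We may
assume $2\le k\le m-2$, since otherwise all sets of $k$ edges can be listed in
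polynomial time. If the $j$th edge is $\{u,v\}$, put $w_j=(m+1)^u+(m+1)^v$. Let
$\theta=\sum_{u=0}^{2k-1}(m+1)^u$ and $W=\sum_jw_j\ge\theta$. No carries occur
in base $m+1$, so the perfect matchings correspond to the $\alpha\in\{0,1\}^m$
with $w\cdot\alpha=\theta$. All of these have $|\alpha|=k$.

\textbf{Encoding the weights.} Set $H=2^{m+4}W^2$ and $p_j=H+w_j-1$. Define
\[
y_\alpha=H^3\Bigl(1-\prod_{j:\,\alpha_j=1}\bigl(1-(H+w_j)^{-2}\bigr)\Bigr),
\qquad \nu_\alpha=H|\alpha|-2\,w\cdot\alpha .
\]
The definitions of $s_\alpha$ and $t_\alpha$ give
\begin{equation}\label{eq:ratio}
\frac{s_\alpha}{t_\alpha}=\frac{s_0}{t_0}\Bigl(1-\frac{y_\alpha}{H^3}\Bigr).
\end{equation}
We have $0\le H^3(H+w_j)^{-2}-(H-2w_j)\le3w_j^2/H$. Also, for numbers
$\epsilon_j\in[0,1]$, the quantity $1-\prod_j(1-\epsilon_j)$ differs from
$\sum_j\epsilon_j$ by at most $(\sum_j\epsilon_j)^2/2$. Therefore
\begin{equation}\label{eq:close}
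|y_\alpha-\nu_\alpha|\le\frac{3W^2+m^2/2}{H}<\frac14 .
\end{equation}
Put $\nu=Hk-2\theta$. Since $H>2W$, the equality $\nu_\alpha=\nu$ holds exactly
for the perfect matchings.

\textbf{The queries.} Let $y$ be one of the four numbers $\nu\pm\frac14$,
$\nu\pm\frac34$. Set
\[
D=\prod_jp_j(p_j+1)(p_j+2),\qquad J=4H^3t_0D,\qquad Z=4(H^3-y)s_0D,
\]
and let $K=1+2^mJZ+2\sum_j(2p_j+1)(2p_j+3)$. These are positive integers of
polynomial bit length, and (H1) holds. By \eqref{eq:ratio},
\[
t_\alpha Z=4s_0D\,t_\alpha(H^3-y),\qquad
s_\alpha J=4s_0D\,t_\alpha(H^3-y_\alpha).
\]
We have $2H-2W-1<y<(m-2)H+1$. By \eqref{eq:close}, it follows that
$y_\alpha<y$ for $|\alpha|\le1$ and $y_\alpha>y$ for $|\alpha|\ge m-1$. This is
(H2). Moreover,
\[
\Pi<K^3\le Q\le K^mZ\prod_j(2p_j+1).
\]
By Theorem \ref{thm:criterion}, a binary search over $\rho>\Pi$ finds $Q$ with
polynomially many minimality queries. Dividing by $4s_0DK^m$, we obtain
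\[
F(y)=\sum_\alpha t_\alpha\bigl(H^3-\max\{y,y_\alpha\}\bigr).
\]

\textbf{Recovering the count.} For every integer $\mu$, \eqref{eq:close} gives
\[
2F(\mu+\tfrac14)-2F(\mu+\tfrac34)=\sum_{\alpha:\,\nu_\alpha\le\mu}t_\alpha .
\]
Subtracting the case $\mu=\nu-1$ from the case $\mu=\nu$ yields the sum
$\Sigma$ of the $t_\alpha$ over all perfect matchings. Finally,
\[
1\le t_\alpha/H^m\le e^{W/H}<1+2^{-m}
\]
for every $\alpha$. Hence the number of perfect matchings is
$\lfloor\Sigma/H^m\rfloor$.
\end{proof}

\begin{corollary}[No efficiently checkable criterion]
If minimality on the graphs $G_m$, with binary input, lies in
$\mathrm{NP}$, in $\mathrm{coNP}$, or in any other level of the polynomial
hierarchy, then the hierarchy collapses.
\end{corollary}

\begin{proof}
The hierarchy is contained in $\mathrm P^{\#\mathrm P}$ by Toda's theorem
\cite{Toda}. Now apply Theorem \ref{thm:hard}.
\end{proof}

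In particular, unless the hierarchy collapses, even an exponentially long list
of inequalities cannot characterise minimality if each inequality has a short
description and can be recognised and checked in polynomial time. A violated
inequality would certify non-minimality.

\section{Practical choices of bond dimensions}\label{sec:practical}
In applications, the dimensions are usually small, and many of them are
governed by a few shared parameters. We consider these two situations in turn.

\subsection{Small dimensions}
We replace large bonds by networks of small ones. A \emph{cable} is a network
with two terminal vertices in which all other vertices are hidden. Contracting
the hidden vertices gives a matrix from the bonds at one terminal to the bonds
at the other. Its largest possible rank is the \emph{capacity}.

Replacing an edge of dimension $d$ by a cable of capacity $d$ does not change
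$\TN$. Indeed, every such matrix factors through $\Bbbk^d$, one of them has
rank $d$, and the terminals can absorb arbitrary linear maps.

\begin{lemma}[Exact cables]\label{lem:cable}
For $d\ge2$, one can construct in time polynomial in $\log d$ a cable of
capacity $d$ with bond dimensions at most $60$, which is planar with both
terminals on the outer face. Lowering any of its bonds lowers the capacity, and
lowering a suitable bond by one gives capacity exactly $d-1$.
\end{lemma}

\begin{proof}
Consider the cable with terminals $s,t$, hidden vertices $u,v$, and bonds
\[
r_{su}=5,\quad r_{ut}=3,\quad r_{uv}=2,\quad r_{sv}=J,\quad r_{vt}=Z.
\]
By Lemma \ref{lem:generic}, its capacity $\kappa(Z,J)$ is the largest rank of
$(L_1\oplus L_2)*X$ over $Z\times J$ pencils $X$. The first block has $Z$ rows
and the second has $3J$ columns. We obtain
\begin{equation}\label{eq:adder}
\kappa(Z,J)\le Z+3J,\quad\text{with equality if }3J/2\le Z\le2J.
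\end{equation}
For equality, apply Lemma \ref{lem:rank} to
$X=(L_1^\top)^{\oplus(2Z-3J)}\oplus(L_2^\top)^{\oplus(2J-Z)}$.

Suppose that $3J/2+1\le Z\le2J$. Lowering the bond $5$, $3$, or $2$ leaves
capacity at most $4J$, $2Z$, or $3J$, respectively. Each of these is less than
$Z+3J$. By \eqref{eq:adder}, lowering $J$ or $Z$ also lowers the capacity, and
$\kappa(Z-1,J)=Z+3J-1$.

For $d\le60$, use a single edge. For $d>60$, choose $i\ge0$ with
$12<d/(5\cdot2^i)\le24$. Put $q=\lceil d/(5\cdot2^i)\rceil$, $J=2^iq$, and
$Z=d-3J$. Then $d/5\le J<13d/60$, which gives $3J/2+1\le Z\le2J$ and
$Z\le2d/5$. In the cable above, replace the edge $sv$ by $i+1$ parallel paths
of length two, one with bonds $q$ and the others with bonds $2$. These have
joint capacity $J$, which drops if any of their bonds is lowered. Replace the
edge $vt$ by the cable for $Z$, constructed recursively. The asserted
properties follow by induction, and there are $O(\log^2d)$ edges.
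\end{proof}

\begin{theorem}[Hardness for bounded dimensions]\label{thm:bounded}
Over every infinite field, deciding minimality is \#P-hard under
polynomial-time Turing reductions for planar graphs of unbounded degree with
all $n_i\le2$ and all $r_e\le60$.
\end{theorem}

\begin{proof}
We transform each query in the proof of Theorem \ref{thm:hard} without changing
its answer. Make each vertex $i$ with $n_i\ge2$ hidden, and join it by a bond
of dimension $n_i$ to a new hidden vertex. Join the latter by bonds of
dimension $2$ to $\ell_i=\lceil\log_2n_i\rceil$ new leaves of physical
dimension $2$. The new network represents the tensors $(\bigotimes_i\iota_i)T$,
where $T\in\TN(G_m,\rr)$ and the
$\iota_i:\Bbbk^{n_i}\to(\Bbbk^2)^{\otimes\ell_i}$ are arbitrary linear maps.

If the old tuple is not minimal, neither is the new one. If it is minimal, take
a concise $T\in\TN^\circ(G_m,\rr)$ from Theorem \ref{thm:criterion}, and take
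the $\iota_i$ injective. Applying left inverses shows that no old bond can be
lowered. Each new bond is a bridge, and the flattening across it has rank equal
to its dimension. For the bonds $n_i$, this is conciseness. For the bonds $2$,
it follows from $n_i>2^{\ell_i-1}$. So the new tuple is minimal.

Now replace every edge by its cable from Lemma \ref{lem:cable}. This preserves
$\TN$, and it preserves the union of the sets obtained by lowering one bond.
Hence it preserves $\TN^\circ$. Both steps preserve planarity and take
polynomial time.
\end{proof}

\subsection{Tied dimensions}
A \emph{pattern} on a graph labels every vertex and edge by a positive integer
or a variable, where variables may repeat. A \emph{solution} assigns positive
integers to the variables so that the resulting bond dimensions are minimal for
the resulting physical dimensions.

\begin{theorem}[Undecidability]\label{thm:tied}
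It is decidable whether a pattern on a tree has a solution. In contrast, every
recursively enumerable set of positive integers is the set of values of one
variable over the solutions of some pattern, on a graph whose cycles are
pairwise disjoint triangles. Consequently, there is a fixed graph of this kind
on which solvability of patterns is undecidable.
\end{theorem}

\begin{proof}
\textbf{Trees.} By Theorem \ref{thm:JSV}, each condition bounds one label by a
product of labels. Recursively, call a variable \emph{bounded} if some
condition bounds it by a product of constants and variables already known to be
bounded. This gives explicit upper bounds for these variables. Give all other
variables one common large value. This satisfies every condition with such a
variable on its right-hand side. The remaining conditions involve only
constants and bounded variables, so a finite search decides solvability.

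\textbf{Triangles.} Call a relation on positive integers \emph{definable} if it
is a projection of the solution set of a pattern on a graph whose cycles are
disjoint triangles. Joining two networks by an edge of dimension one gives the
tensor products of their tensors. A nonzero product determines its factors up
to scale, so the joined tuple is minimal exactly when both parts are. Definable
relations are therefore closed under conjunction and existential
quantification.

A single edge of dimension $x$ with physical dimensions $(y,y)$ defines
$x\le y$. The inequalities in Example \ref{ex:matrix} imply $z\ge\max\{x,y\}$.
Combine that example with the star that has a hidden centre and three leaves,
with bond and physical dimensions $x,y,z$. This defines
\[
R(x,y,z):\qquad (x-1)y<z,\quad x(y-1)<z,\quad z\le xy.
\]
We claim that $z=xy$ if and only if there are $g,u,w$ with
\[
R(x,y,z),\quad R(2,z,g),\quad R(x,g,u),\quad R(y,u,w),\quad R(z,g,w).
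\]
If $z=xy$, take $g=2z$, $u=xg$, and $w=zg$. Conversely, the first two relations
give $z\le xy\le2z-1\le g$. The last three give $xy(g-1)\le y(u-1)<w\le zg$.
Hence $0\le(xy-z)g<xy\le g$, so $z=xy$. Thus multiplication is definable.

Since $\sqrt2$ is irrational, $x<y$ holds if and only if $u^2\le2v^2$ and
$2xv^2\le yu^2$ for some $u,v$. Next, $z=4t-1$ is defined by $R(2,2t,z)$ and
$z<4t$. Then $z=4t+1$ is defined by $(4t-1)z=4(4t^2)-1$. Finally, a variant of
an identity of Robinson \cite{Rob} defines addition:
\[
x+y=z\iff(4xz+1)(4yz+1)=4z^2(4xy+1)+1 .
\]
So every polynomial equation with integer coefficients is definable. By the
Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively
enumerable set of positive integers is a projection of the positive solutions
of such an equation. For the last assertion, take a set that is not recursive
and replace the distinguished variable by a constant.
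\end{proof}

We conclude with the answers to our three questions.
\begin{enumerate}[label=A\arabic*]
\item \textbf{Structure:} Each of the three properties holds for all positive
dimensions exactly when the graph is a tree.
\item \textbf{Complexity:} Unless the polynomial hierarchy collapses, there is
no efficiently checkable criterion for stars with an apex and binary input, nor
for planar graphs with $n_i\le2$ and $r_e\le60$.
\item \textbf{Design:} With prescribed and tied dimensions, the existence of a
minimal member is decidable on trees and undecidable once disjoint triangles
are allowed.
\end{enumerate}

\end{document}
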